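# Sharp order of convergence of the subspace method for the pseudospectral abscissa at regular rightmost points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local order of convergence of the subspace method that computes the pseudospectral abscissa of a matrix, or of a nonlinear eigenvalue problem, from one singular vector per iteration. Experiments have suggested that this order is two. We show that it is $\tau=1.982\ldots$, the solution of an explicit equation. The analysis concerns regular rightmost points, where the smallest singular value is simple and the boundary of the pseudospectrum is a nondegenerate analytic level curve with nonzero curvature. If the method starts in the pseudospectrum close to such a point, its errors satisfy $e_k\le (Ce_0)^{d_k}$. The constant $C$ depends on local data but not on $k$ or on the size of the problem. The exponents $d_k=1,1,2,4,7,15,30,56,114,\ldots$ are universal and grow like $\tau^k$. None of them can be improved: for almost every complex $n\times n$ matrix, $d_0,\ldots,d_{n-1}$ are all attained at each regular rightmost point, as the starting point approaches it along a generic parabola. The convergence is therefore not quadratic in general. We also bound the order of the restarted method from below for every restart length of at least two.

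*Keywords:* pseudospectra; nonlinear eigenvalue problem; subspace methods; order of convergence; restarts; optimal assignment.

## 1. Introduction

This paper concerns the speed of a standard method for assessing the robust stability of a nonlinear eigenvalue problem

$$F(z)v=0,\qquad F(z)=\sum_{j=0}^{J}f_j(z)A_j, \tag{1.1}$$

where $A_j\in\mathbb C^{n\times n}$ and the scalar functions $f_j$ are analytic on an open subset of $\mathbb C$. Standard, polynomial and delay eigenvalue problems are all of this type. The $\epsilon$-pseudospectral abscissa is the largest real part that an eigenvalue can reach under perturbations of the coefficients of size $\epsilon$.

For large $n$, this quantity is commonly computed by restricting $F(z)$ to a small subspace. One finds a rightmost point of the restricted pseudospectrum, computes a singular vector of the full problem there, adds it to the subspace, and repeats. Kressner & Vandereycken (2014) introduced this approach for matrices, and Meerbergen *et al.* (2017) developed it for (1.1). Both papers report quadratic convergence in experiments, and neither proves it. We find the sharp order, which is slightly smaller than two.

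### 1.1 *Formal definition*

Fix $\epsilon>0$ and weights $w_j\in(0,\infty]$, and put $W(z):=\sum_j|f_j(z)|/w_j$. By Michiels *et al.* (2006), the eigenvalues attainable under perturbations with $w_j\|\delta A_j\|_2\le\epsilon$ form the set

$$\Lambda_\epsilon(F)=\{z:\ \sigma_{\min}(F(z))\le\epsilon W(z)\}.$$

The *matrix case* is $F(z)=A-zI$ with $W\equiv1$. If the columns of $S$ are an orthonormal basis of a subspace $\mathcal S$, we define $\Lambda_\epsilon(F_{\mathcal S})$ in the same way, with $F(z)S$ in place of $F(z)$. Let

$$H(z):=F(z)^*F(z)-\epsilon^2W(z)^2I,\qquad \lambda(z):=\lambda_{\min}(H(z)),\qquad \lambda_{\mathcal S}(z):=\lambda_{\min}(S^*H(z)S).$$

The two pseudospectra are then $\{\lambda\le0\}$ and $\{\lambda_{\mathcal S}\le0\}$, and $\lambda\le\lambda_{\mathcal S}$. Near a point $z_*$ we use real coordinates $z=z_*+x+\mathrm iy$.

**Definition 1.1** A point $z_*$ is a *regular rightmost point* if $W^2$ is real analytic near $z_*$, the singular value $\sigma_{\min}(F(z_*))$ is simple, and

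$$\lambda(z_*)=\lambda_y(z_*)=0,\qquad \beta:=\lambda_x(z_*)>0,\qquad h:=\tfrac12\lambda_{yy}(z_*)>0.$$

The condition on $W$ holds if $f_j(z_*)\ne0$ whenever $w_j<\infty$. The displayed conditions are the usual second-order sufficient conditions for $z_*$ to be locally rightmost. They imply that, on a small closed disc $U$ centred at $z_*$,

$$\lambda(z)\le0\quad\Longrightarrow\quad x\le0\ \text{ and }\ y^2\le C|x|. \tag{1.2}$$

We fix a sufficiently small such disc. Let $v_*$ be a unit right singular vector for $\sigma_{\min}(F(z_*))$. For $z\in U$, let $v(z)$ be the right singular vector for $\sigma_{\min}(F(z))$ normalized by $v_*^*v(z)=1$.

> **Framework 1 (Subspace method).** Choose $z_0\in\Lambda_\epsilon(F)\cap U$. For $k=0,1,\ldots$
>
> **(1)** put $\mathcal S_k:=\operatorname{span}\{v(z_0),\ldots,v(z_k)\}$;
>
> **(2)** let $z_{k+1}$ be a rightmost point of $\Lambda_\epsilon(F_{\mathcal S_k})\cap U$.

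We write $z_k=z_*+x_k+\mathrm iy_k$ and measure the error by

$$e_k:=\Re z_*-\Re z_k=|x_k|.$$

Since $z_k\in\Lambda_\epsilon(F_{\mathcal S_k})$, the iterates exist and the errors do not increase. The disc $U$ serves only to include points that are rightmost locally. Indeed, suppose that $z_*$ is the only globally rightmost point and that $\Lambda_\epsilon(F)$ meets each closed right half-plane in a compact set. Then, for small $e_0$, deleting $U$ from step (2) changes nothing.

### 1.2 *Literature*

The criss-cross algorithm of Burke *et al.* (2003) converges quadratically at regular points, but solves dense eigenvalue problems of size $2n$. The iteration of Guglielmi & Overton (2011), extended to (1.1) by Michiels & Guglielmi (2012), suits large problems but converges linearly.

Kressner & Vandereycken (2014) accelerated that iteration by subspaces. They proved local superlinear convergence in the matrix case and observed quadratic convergence. Meerbergen *et al.* (2017) formulated the method for (1.1), added restarts, and made the same observation for polynomial and delay problems (see their Table 4). Mehrmann & Mengi (2024) use a version for quadratic polynomials with a different function $W$. Our upper bounds cover that version too, since they use only the analyticity of $W^2$.

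Rates have also been studied for the unconstrained optimization of an eigenvalue. Kangal *et al.* (2018) proved superlinear convergence for one parameter, and for several parameters when extra eigenvectors are computed. For one parameter, Kressner *et al.* (2018) obtained the order $1+\sqrt2$ at a simple eigenvalue, and Kangal & Mengi (2018) obtained quadratic convergence at nondegenerate nonsmooth minimizers. These orders do not carry over to Framework 1, whose iterates move in two real dimensions.

Two of our tools have precedents. Products of greedy errors are treated as determinants in the theory of reduced bases (DeVore *et al.*, 2013). The link between the leading exponent of a determinant and an optimal assignment is standard in max-plus algebra (see Akian *et al.*, 2016).

### 1.3 *Motivation and outline*

Near $z_*$, Framework 1 terminates after at most $n$ steps, which says nothing when $n$ is large. The meaningful question is which power of $e_0$ bounds $e_k$ for all problems, and how fast this power grows with $k$. We answer it at regular rightmost points, in terms of an explicit integer sequence $\{d_k\}$.

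**(i)** For every problem (1.1) and all sufficiently small $e_0$, we have $e_k\le(Ce_0)^{d_k}$ for all $k$ (Theorem 4.1). No assumption is made on the relative position of the iterates.

**(ii)** For almost every complex matrix, $e_k$ is of exact order $e_0^{d_k}$ for all $k\le n-1$, when $z_0\to z_*$ along all but finitely many parabolas of a one-parameter family (Theorem 5.1).

**(iii)** The exponents satisfy $\tau^k/12\le d_k\le3\tau^k/2$, where $\tau=1.982\ldots$ (Theorem 3.2).

**(iv)** With a restart every $\kappa\ge2$ steps, the local R-order per singular vector is at least $d_\kappa^{1/\kappa}$ (Corollary 6.1).

The mechanism is as follows. The method interpolates the function $v$ of two real variables at points that approach $z_*$ almost vertically, typically with $|x_k|$ of the size of $|y_ky_{k-1}|$. The interpolation error is a ratio of volumes. Each volume is governed by an optimal assignment of monomials $x^ay^b$ to the iterates.

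Section 2 describes a single step. Section 3 defines the exponents and finds their growth. Sections 4 and 5 prove the upper bound and its sharpness, and Section 6 treats restarts.

Unless stated otherwise, constants depend only on the following *local data*: the numbers $\beta$ and $h$, the gap between the two smallest eigenvalues of $H(z_*)$, the radius of a complex polydisc in $(x,y)$ on which $H$ is analytic, and a bound for $\|H\|_2$ on that polydisc. We write $f\asymp g$ if $|f/g|$ lies between two positive constants.

## 2. Rightmost points of restricted problems

We equip $\mathbb C^n$ with the inner product

$$\langle u,\tilde u\rangle:=\tilde u^*\big(H(z_*)+v_*v_*^*\big)u .$$

Its norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. Projectors, volumes and norms of exterior products refer to this inner product from now on.

By analytic perturbation theory for a simple eigenvalue (Kato, 1976, Chapter II), there is a constant $r\in(0,1]$ such that

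$$v(z)=\sum_\mu\mu(z)\,p_\mu,\qquad \sum_\mu r^{\deg\mu}\|p_\mu\|\le C. \tag{2.1}$$

Here $\mu$ runs over the monomials $x^ay^b$, so that $p_1=v_*$ and $p_y=\partial_yv(z_*)$. The contour integral for the spectral projector shows that $r$ and $C$ depend only on the local data.

For a subspace $\mathcal S$, let $\Pi$ be the orthogonal projector onto $\mathcal S^\perp$, and put

$$D:=\|\Pi p_1\|,\qquad G:=\|\Pi p_y\|,\qquad R:=\Re\langle\Pi p_1,\Pi p_y\rangle .$$

The error of the restricted abscissa is known to be $O(D^2)$ (Kressner & Vandereycken, 2014, Theorem 3.3; Meerbergen *et al.*, 2017, Section 5.1). We need the leading terms of both coordinates.

**Lemma 2.1 (One step)** *Let $z_*$ be a regular rightmost point, and let $D$ be sufficiently small. Then $\Lambda_\epsilon(F_{\mathcal S})\cap U$ is nonempty, and each of its rightmost points $z_+=z_*+x_++\mathrm iy_+$ satisfies*

$$y_+=-\frac{R}{h+G^2}+O(D^2),\qquad -\beta x_+=D^2-\frac{R^2}{h+G^2}+O(D^3). \tag{2.2}$$

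*Consequently,*

$$|x_+|\asymp D^2,\qquad |y_+|\le CD\max\{D,G\},\qquad \|\Pi v(z_+)\|\asymp D. \tag{2.3}$$

*Proof.* We first show that

$$\lambda_{\mathcal S}(z)-\lambda(z)=\|\Pi v(z)\|^2\big(1+O(D+|z-z_*|)\big),\qquad z\in U. \tag{2.4}$$

Write $v=v(z)$ and $g=\Pi v$. If $v_*^*u=1$, then $v_*^*(u-v)=0$. Since $H(z)-\lambda(z)I$ annihilates $v$ and equals $H(z_*)+O(|z-z_*|)$, we have

$$u^*(H(z)-\lambda(z)I)u=\|u-v\|^2\big(1+O(|z-z_*|)\big),\qquad 1\le\|u\|_2^2\le1+C\big(|z-z_*|+\|u-v\|\big)^2 .$$

The multiples of such vectors $u\in\mathcal S$ are dense in $\mathcal S$. They satisfy $\|u-v\|\ge\|g\|$, and $t\mapsto t^2/(1+C(|z-z_*|+t)^2)$ is increasing for $t\ge0$. As $\|g\|\le D+C|z-z_*|$, the lower bound in (2.4) follows. For the upper bound, take $u=(v-g)/(1-v_*^*g)\in\mathcal S$. Because $v_*^*g=\langle g,\Pi p_1\rangle=O(D\|g\|)$, this vector satisfies $\|u-v\|=\|g\|(1+O(D))$.

By (2.4), the point $z_*-CD^2$ belongs to $\Lambda_\epsilon(F_{\mathcal S})$ for a suitable $C$. Together with (1.2), this gives $x_+=O(D^2)$ and $y_+=O(D)$. In particular, $z_+=z_*$ if $D=0$, so we assume $D>0$.

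The smallest eigenvalue of $S^*H(z_*)S$ is $O(D^2)$. By interlacing, its other eigenvalues are at least the second eigenvalue of $H(z_*)$. Hence $\lambda_{\mathcal S}$ is analytic on a fixed neighbourhood of $z_*$, with third derivatives bounded independently of $\mathcal S$. The same is true of $E:=\lambda_{\mathcal S}-\lambda-\|\Pi v\|^2$. By (2.4), $E=O(D^3)$ at $z_+$ and at $z_+\pm\mathrm iD$. A central difference then gives $E_y(z_+)=O(D^2)$.

The point $z_+$ is interior to $U$, so $\lambda_{\mathcal S}$ and $\partial_y\lambda_{\mathcal S}$ both vanish there. Otherwise a nearby point further to the right would be feasible. At $z_+$ we also have

$$\lambda=\beta x_++hy_+^2+O(D^3),\qquad \lambda_y=2hy_++O(D^2),$$

$$\Pi v=\Pi p_1+y_+\Pi p_y+O(D^2),\qquad \partial_y\Pi v=\Pi p_y+O(D).$$

The two optimality conditions therefore read

$$(h+G^2)y_++R=O(D^2),\qquad \beta x_++D^2+2Ry_++(h+G^2)y_+^2=O(D^3),$$

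which proves (2.2). Finally, $|R|\le DG$ and $G\le\|p_y\|\le C$. Thus $D^2-R^2/(h+G^2)\ge D^2h/(h+G^2)$ and $\|\Pi v(z_+)\|\ge Dh/(h+G^2)-O(D^2)$. The remaining bounds in (2.3) are immediate. □

## 3. Error exponents

An *arrangement* of length $k+1$ is a sequence $\pi=(\mu_0,\ldots,\mu_k)$ of distinct monomials $\mu_j=x^{a_j}y^{b_j}$. We write $m_j:=2a_j+b_j$. Let $\mathcal A_k$ be the set of arrangements of length $k+1$ that do not contain the monomial $1$. Since $y$ is the only nonconstant monomial with $2a+b<2$,

$$\sum_{j=0}^k(m_j-1)\ge k\qquad\text{for }\pi\in\mathcal A_k. \tag{3.1}$$

Starting from $Y_{-1}=Y_0=1$ and $T_{-1}=0$, define for $k\ge0$

$$X_k:=Y_k+Y_{k-1},\qquad \operatorname{cost}(\pi):=\sum_{j=0}^k(a_jX_j+b_jY_j),\qquad T_k:=\min_{\pi\in\mathcal A_k}\operatorname{cost}(\pi),$$

$$Y_{k+1}:=1+2\Big(T_k-\sum_{j=0}^kY_j\Big)=1+2\min_{\pi\in\mathcal A_k}\sum_{j=0}^k\big[(a_j+b_j-1)Y_j+a_jY_{j-1}\big]. \tag{3.2}$$

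The *error exponents* are $d_k:=X_k/2$. The numbers $X_k$ and $Y_k$ will be the exponents of $x_k$ and $y_k$ with respect to $e_0^{1/2}$.

For example, the first four pairs $(X_j,Y_j)$ are $(2,1),(2,1),(4,3),(8,5)$. The minimum $T_3=14$ is attained by $(xy,y^2,x,y)$, so $Y_4=9$ and $d_4=7$.

**Table 1** *The first exponents*

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $Y_k$ | 1 | 1 | 3 | 5 | 9 | 21 | 39 | 73 | 155 |
| $d_k$ | 1 | 1 | 2 | 4 | 7 | 15 | 30 | 56 | 114 |

**Lemma 3.1** *The numbers $Y_k$ are positive odd integers and do not decrease. For $k\ge0$, the following hold.*

**(1)** $T_k=d_1+\cdots+d_{k+1}$.

**(2)** *An arrangement of length $k$ containing neither $1$ nor $y$ costs at least $T_k-Y_k$.*

**(3)** *An arrangement of length $k+1$ costs at least $T_{k-1}$. If it does not contain $y$, it costs at least $T_k-Y_k$.*

*Proof.* The summands in (3.2) are nonnegative integers, and deleting the last one shows that $Y_{k+1}\ge Y_k$. Part (1) follows from $d_1+\cdots+d_{k+1}=\sum_{j=0}^kY_j+(Y_{k+1}-1)/2$. For (2), append $y$ to obtain a member of $\mathcal A_k$. For (3), exchange the monomial $1$, if present, with the last entry, and then delete the last entry. Neither operation increases the cost. Now apply the definition of $T_{k-1}$, or part (2). □

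For $0<q<1$, list the numbers $a(1+q)+b$ attached to the nonconstant monomials $x^ay^b$ in nondecreasing order, with repetitions, as $\omega_1(q)\le\omega_2(q)\le\cdots$.

**Theorem 3.2 (Growth)** *The equation*

$$\Phi(q):=\sum_{i=1}^\infty\big(\omega_i(q)-1\big)q^i=\frac12 \tag{3.3}$$

*has exactly one solution $q\in(0,1)$. The number $\tau:=1/q$ satisfies $1.9825<\tau<1.9830$, and*

$$\tfrac1{12}\tau^k\le d_k\le\tfrac32\tau^k\qquad\text{for all }k\ge0 .$$

*Proof.* Each $\omega_i$ is continuous and nondecreasing in $q$. Moreover, $1\le\omega_i\le i$, and $\omega_i\ge1+q$ for $i\ge2$. Hence $\Phi$ increases continuously and strictly from $0$ to $\infty$.

At $q=1/2$ the list begins $1,\frac32,2,\frac52,3,3$, and it contains every multiple of $\frac12$ from $1$ onwards. Thus $\omega_i\le(i+1)/2$, with strict inequality at $i=6$. It follows that

$$\Phi(1/2)<\tfrac12\sum_{i\ge1}(i-1)2^{-i}=\tfrac12,$$

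so $\tau<2$. For $0.5<q<0.51$ the first twenty members of the list are

$$1,\ 1+q,\ 2,\ 2+q,\ 3,\ 2+2q,\ 3+q,\ 4,\ 3+2q,\ 4+q,$$

$$3+3q,\ 5,\ 4+2q,\ 5+q,\ 4+3q,\ 6,\ 5+2q,\ 4+4q,\ 6+q,\ 5+3q .$$

Their contribution to $\Phi$ is less than $0.4997$ at $q=0.5043$ and more than $0.50004$ at $q=0.5044$. Since $\omega_i\le i$, the remaining terms contribute less than $10^{-4}$. This gives the enclosure of $\tau$.

Now let $q$ be the solution. If each $Y_j$ is replaced by $\tau^j$, the $j$th summand in (3.2) becomes $(a_j(1+q)+b_j-1)\tau^j$. By the rearrangement inequality and (3.3), the minimum becomes

$$\sum_{i=1}^{k+1}(\omega_i-1)\tau^{k+1-i}=\tfrac12\tau^{k+1}-\Delta_k,\qquad \Delta_k:=\sum_{l\ge1}(\omega_{k+1+l}-1)q^l .$$

Here $q^2\le\Delta_k\le\sum_{l\ge1}(k+l)q^l\le1.1k+2.2$.

We claim that $\frac12+\frac19\tau^j\le Y_j\le\tau^{j+1}$ for all $j\ge-1$. This holds for $j=-1,0$. Suppose that it holds for $j\le k$. The coefficients in (3.2) are nonnegative, so

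$$Y_{k+1}\le1+\tau^{k+2}-2\tau\Delta_k\le\tau^{k+2}+1-2q\le\tau^{k+2}.$$

Using (3.1) for the constant part of the lower bound, we also get

$$Y_{k+1}\ge1+k+\tfrac19\big(\tau^{k+1}-2\Delta_k\big)\ge\tfrac12+\tfrac19\tau^{k+1}.$$

The claim follows, and so do the bounds on $d_k=(Y_k+Y_{k-1})/2$. □

**Remark 3.3** The monomials $y^b$ and $xy^b$ alone would give the list $(i+1)/2$ at $q=1/2$, and hence the order two exactly. The first additional monomial is $x^2$, which enters only at the sixth place. This is why $\tau$ is so close to two.

## 4. Convergence of the subspace method

The upper bound allows arbitrary further vectors in the subspaces. It therefore applies from the moment a run comes close to $z_*$, whatever vectors were collected before.

**Theorem 4.1 (Convergence)** *Let $z_*$ be a regular rightmost point. There is a constant $C\ge1$, depending only on the local data, such that the errors of Framework 1 satisfy*

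$$e_k\le(Ce_0)^{d_k}\qquad\text{for all }k\ge0$$

*whenever $Ce_0<1$. The same holds if step (1) is replaced by any choice of nested subspaces with $v(z_k)\in\mathcal S_k$.*

The difficulty is that the errors are ratios of volumes. An unusually good step makes a later denominator small, so upper bounds for earlier errors cannot simply be inserted. We overcome this by passing to variables in which the recursion is monotone.

*Proof.* Let $\Pi_k,D_k,G_k$ belong to $\mathcal S_k$, and put $\Pi_{-1}:=I$. The sequences $\{D_k\}$ and $\{G_k\}$ do not increase. By (1.2), $D_0\le\|v(z_0)-v_*\|\le Ce_0^{1/2}$. Hence Lemma 2.1 applies at every step if $e_0$ is small. If some $D_k$ vanishes, all later errors are zero, so we consider only the steps up to that point.

Put $\delta_0:=K'e_0^{1/2}$ and $\gamma_0:=1$. For $j\ge1$ put

$$\delta_j:=KD_{j-1},\qquad \gamma_j:=\frac{\max\{D_{j-1},G_{j-1}\}}{\max\{1,\|p_y\|\}}.$$

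Choose first $K$ and then $K'$ large, and let $e_0$ be small. Then both sequences are nonincreasing and bounded by $1$. By (1.2) and (2.3),

$$|x_j|\le r\delta_j^2,\quad |y_j|\le r\delta_j\gamma_j\quad(j\ge0),\qquad \|\Pi_{j-1}v(z_j)\|\ge\delta_j/C\quad(j\ge1). \tag{4.1}$$

*Step 1: volumes.* For a finite set $M$ of monomials, let $N_k(M):=\|\bigwedge_{\mu\in M}\Pi_kp_\mu\|$. The space $\mathcal S_k$ contains $\mathcal S_{k-1}$ and $v(z_k)$, and orthogonal projections do not increase volumes. Therefore

$$N_k(M)\,\|\Pi_{k-1}v(z_k)\|\le\Big\|\Pi_{k-1}v(z_k)\wedge\bigwedge_{\mu\in M}\Pi_{k-1}p_\mu\Big\|\le\sum_{\nu\notin M}|\nu(z_k)|\,N_{k-1}(M\cup\{\nu\}).$$

We iterate this inequality down to $N_{-1}(M)\le\prod_{\mu\in M}\|p_\mu\|$. Using (4.1), (2.1) and $\|v(z_0)\|\ge1$, we obtain for $\mu\in\{1,y\}$

$$N_k(\{\mu\})\le C^{k+1}\delta_0\sup_{\pi\not\ni\mu}P(\pi),\qquad P(\pi):=\prod_j\delta_j^{m_j-1}\gamma_j^{b_j},$$

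where $\pi$ has length $k+1$. Now $D_k=N_k(\{1\})$ and $G_k=N_k(\{y\})$. In an arrangement without $1$, replacing $y$ by $1$ does not decrease $P$, so the supremum for $\mu=y$ bounds the one for $\mu=1$. For a constant $C_1\ge1$, it follows that

$$\delta_{k+1}\le C_1^{k+1}\delta_0\sup_{\pi\not\ni1}P(\pi),\qquad \gamma_{k+1}\le C_1^{k+1}\delta_0\sup_{\pi\not\ni y}P(\pi). \tag{4.2}$$

*Step 2: a monotone recursion.* Call an arrangement *ordered* if $m_j>b_{j+1}$ for all consecutive entries. If $m_j\le b_{j+1}$, then $m_j\le m_{j+1}$ and $b_j\le b_{j+1}$. Exchanging $\mu_j$ and $\mu_{j+1}$ then does not decrease $P$, because $\{\delta_j\}$ and $\{\gamma_j\}$ do not increase. The exchange strictly decreases $\sum_jj(m_j+b_j)$, since the two monomials are distinct. Finitely many exchanges thus produce an ordered arrangement, and the suprema in (4.2) may be restricted to these.

In an ordered arrangement, $1$ can only be the last entry. The last factor of $P$ is always at most $1/\delta_k$. With $\eta_j:=\gamma_j\delta_{j-1}$, the second inequality in (4.2) gives

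$$\eta_{k+1}\le C_1^{k+1}\delta_0\sup\{P(\pi):\ \pi\text{ ordered, of length }k,\text{ without }1\text{ and }y\}. \tag{4.3}$$

For an ordered arrangement $\pi=(\mu_0,\ldots,\mu_l)$ without $1$, we have

$$P(\pi)=\prod_{j=0}^l\delta_j^{\,m_j-1-b_{j+1}}\prod_{j=1}^l\eta_j^{\,b_j},\qquad b_{l+1}:=0. \tag{4.4}$$

All exponents in (4.4) are nonnegative, and their sum is $\sum_j(m_j-1)$.

*Step 3: induction.* Put $L:=C_1^2$ and $\rho:=L\delta_0$, and suppose that $\rho\le1$. We prove that

$$\delta_j\le L^{-1}\rho^{d_j}\quad(j\ge0),\qquad \eta_j\le L^{-1}\rho^{Y_j-d_j+d_{j-1}}\quad(j\ge1). \tag{4.5}$$

These hold for $j\le1$, since $\delta_1\le\delta_0$ and $\eta_1\le\delta_0$. Suppose that they hold for $j\le k$, where $k\ge1$, and insert them in (4.4) with $l\le k$. As $Y_0=d_0$, the resulting exponent of $\rho$ is

$$\sum_{j=0}^l\big[(m_j-1)d_j+b_j(Y_j-d_j)\big]=\operatorname{cost}(\pi)-\sum_{j=0}^ld_j .$$

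The exponent of $L^{-1}$ is $\sum_j(m_j-1)$. It is at least $k$ for $\pi\in\mathcal A_k$ by (3.1), and also for the arrangements in (4.3), where every $m_j\ge2$. We now use $\delta_0=\rho/L$, the inequality $C_1^{k+1}\le L^k$, and Lemma 3.1(1) and (2). They give

$$\delta_{k+1}\le L^{-1}\rho^{1+T_k-(d_0+\cdots+d_k)}=L^{-1}\rho^{d_{k+1}},$$

$$\eta_{k+1}\le L^{-1}\rho^{1+T_k-Y_k-(d_0+\cdots+d_{k-1})}=L^{-1}\rho^{d_{k+1}-Y_k+d_k}.$$

Since $d_{k+1}-Y_k=Y_{k+1}-d_{k+1}$, this is (4.5) for $j=k+1$.

Finally, $e_k\le\delta_k^2\le\rho^{2d_k}$ and $\rho^2=(LK')^2e_0$. Enlarging $C$ absorbs the smallness requirements on $e_0$. □

**Remark 4.2** The proof also applies if the subspaces are expanded with $\tilde v(z_k)$, where $\tilde v$ is real analytic and agrees with $v$ on the curve $\lambda=0$ near $z_*$. Indeed, $\tilde v-v=O(|x|+y^2)$, so $p_1$, $p_y$ and (2.3) are unaffected. The constants then depend on $\tilde v$ as well. This covers the expansion by eigenvectors in Meerbergen *et al.* (2017, Remark 4.4), provided that $z_*$ is a simple eigenvalue of the optimally perturbed problem and its branch is the one followed.

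## 5. Sharpness

The exponents are attained already for the standard eigenvalue problem, and they are attained generically.

**Theorem 5.1 (Sharpness)** *Fix $\epsilon>0$ and $n\ge2$, and consider the matrix case. For almost every $A\in\mathbb C^{n\times n}$, each regular rightmost point $z_*$ has the following property. For all but finitely many $\xi>h/\beta$, Framework 1 started at*

$$z_0=z_*-\xi t^2+\mathrm it \tag{5.1}$$

*satisfies*

$$e_k=(\xi_k+o(1))\,t^{2d_k}\quad\text{as }t\to0^+,\qquad k=0,\ldots,n-1,$$

*with constants $\xi_k>0$.*

The condition $\xi>h/\beta$ ensures that $z_0\in\Lambda_\epsilon(F)$ for small $t$. The theorem is not vacuous. The matrices whose only globally rightmost point is regular form an open set, and this set contains the example below.

Throughout the section we put $B_k:=v(z_0)\wedge\cdots\wedge v(z_k)$. If $B_k\ne0$, the quantities of Section 2 for $\mathcal S_k$ are

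$$D_k^2=\frac{\|p_1\wedge B_k\|^2}{\|B_k\|^2},\qquad G_k^2=\frac{\|p_y\wedge B_k\|^2}{\|B_k\|^2},\qquad R_k=\frac{\Re\langle p_1\wedge B_k,\,p_y\wedge B_k\rangle}{\|B_k\|^2}. \tag{5.2}$$

Since $\|B_k\|=\|B_{k-1}\|\,\|\Pi_{k-1}v(z_k)\|$, the estimates (2.3) give

$$\|B_k\|\asymp D_0\cdots D_{k-1}\asymp(e_1\cdots e_k)^{1/2}. \tag{5.3}$$

Constants in this section may depend on $n$ and $k$. We first construct one matrix that attains all exponents, and then use analytic continuation.

### 5.1 *An example*

**Proposition 5.2** *For every $\epsilon>0$ and $n\ge2$ there are a matrix $A\in\mathbb C^{n\times n}$, whose only globally rightmost point is regular, and a number $\xi>h/\beta$, such that the starting points (5.1) give $e_k\asymp t^{2d_k}$ as $t\to0^+$ for all $k\le n-1$.*

*Proof.* By scaling we may take $\epsilon=1$. Consider

$$A=\begin{bmatrix}0&0\\ c&\operatorname{diag}(\zeta_1,\ldots,\zeta_{n-1})\end{bmatrix},\qquad c_i=s^{\theta_i},\qquad \Re\zeta_i<-3,$$

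where $s>0$ is small and $0<\theta_1\le\cdots\le\theta_{n-1}$ will be chosen later.

For $s=0$ the pseudospectrum is a union of unit discs. Its only globally rightmost point is $1$, which is regular because $\lambda=|z|^2-1$ nearby. The Jacobian determinant of $(\lambda,\lambda_y)$ with respect to $(x,y)$ at a regular point is $2\beta h\ne0$. Hence, for small $s$, there is a regular point $z_*\to1$, with local data uniform in $s$. All globally rightmost points tend to $1$, so by (1.2) $z_*$ is the only one.

*Step 1: Taylor coefficients.* Let $\sigma=\sigma_{\min}(A-zI)$. The last $n-1$ rows of the equation $(A-zI)^*(A-zI)v=\sigma^2v$ show that $v(z)$ is proportional to the vector with first entry $1$ and further entries

$$c_i\,\frac{\bar z-\bar\zeta_i}{|z-\zeta_i|^2-\sigma^2},\qquad i=1,\ldots,n-1.$$

As $s\to0$, the normalizing factor tends to $1$ and $\sigma^2$ tends to $|z|^2$, together with all derivatives. So the Taylor coefficients of $\operatorname{diag}(1,c_1,\ldots,c_{n-1})^{-1}v(z)$ at $z_*$ tend to those of $(1,\psi(z,\zeta_1),\ldots,\psi(z,\zeta_{n-1}))^{\mathrm T}$ at $1$, where

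$$\psi(1+x+\mathrm iy,\zeta)=\frac{1-\bar\zeta+x-\mathrm iy}{\chi(\zeta)-2x\Re\zeta-2y\Im\zeta}=\sum_\mu\psi_\mu(\zeta)\,\mu,\qquad \chi(\zeta):=|\zeta-1|^2-1 .$$

The functions $\psi_\mu$, which are rational in $(\Re\zeta,\Im\zeta)$, are linearly independent. To see this, take a nontrivial relation among them with highest degree $N$, multiply it by $\chi^{N+1}$, and restrict it to the circle $\chi=0$. Terms of lower degree vanish there. For $\mu=x^ay^b$ of degree $N$, the function $\chi^{N+1}\psi_\mu$ becomes

$$2^N\binom Na(1-\bar\zeta)(\Re\zeta)^a(\Im\zeta)^b .$$

A nonzero homogeneous polynomial would thus vanish on the circle. This is impossible, because the circle has nonzero points on infinitely many lines through the origin.

By independence, each determinant $\det[\psi_{\mu_j}(\zeta_i)]_{1\le i\le k+1,\,0\le j\le k}$ with $\pi\in\mathcal A_k$ and $k\le n-2$ is a nonzero rational function. We fix the $\zeta_i$ so that none of these countably many determinants vanishes. Since $1\ge c_1\ge c_2\ge\cdots$, it follows that, for each fixed $\pi\in\mathcal A_k$,

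$$\|p_1\wedge p_{\mu_0}\wedge\cdots\wedge p_{\mu_k}\|\asymp c_1\cdots c_{k+1}\qquad(s\to0). \tag{5.4}$$

Moreover, the exterior product of any fixed $k+2$ Taylor coefficients is $O(c_1\cdots c_{k+1})$.

*Step 2: the induction hypothesis.* We start at $x_0=-st^2$, $y_0=st$. After a rescaling of $t$, this is (5.1) with $\xi=1/s$. Put $y_{-1}:=t$.

For the rest of the proof we let first $t\to0$ and then $s\to0$. Thus $f\ll g$ means $\limsup_{s\to0}\limsup_{t\to0}|f/g|=0$. Likewise, $f\asymp g$ means that this iterated upper limit is finite for both $|f/g|$ and $|g/f|$. Products of powers of $t$ and $s$ are then compared lexicographically by their exponents.

We choose $\theta_1,\theta_2,\ldots$ successively so that

$$|y_j|\asymp t^{Y_j}s^{Z_j},\qquad |x_j|\asymp|y_jy_{j-1}|,\qquad j=0,\ldots,k, \tag{5.5}$$

where $1=Z_0<Z_1<\cdots<Z_k$ are linearly independent over $\mathbb Q$ and depend only on $\theta_1,\ldots,\theta_k$. This holds for $k=0$. Suppose that it holds for some $k\le n-2$. Then

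$$1\gg|y_{-1}|\gg|y_0|\gg\cdots\gg|y_k|,\qquad |x_j/y_j|\asymp|y_{j-1}|. \tag{5.6}$$

*Step 3: one arrangement dominates.* The *size* of $\pi\in\mathcal A_k$ is

$$|\pi|:=\prod_{j=0}^k|\mu_j(z_j)|\asymp t^{\operatorname{cost}(\pi)}s^{\sum_jn_jZ_j},\qquad n_j:=a_j+b_j+a_{j+1},\quad a_{k+1}:=0 .$$

Only finitely many arrangements have cost $T_k$. Call those among them that minimize $\sum_jn_jZ_j$ *dominant*.

Suppose that $\pi\ne\pi'$ are both dominant. By rational independence they have the same $n_0,\ldots,n_k$. At the last position $j$ where they differ, the two monomials therefore have equal degree. Say $\mu_j=\mu_j'(x/y)^l$ with $l\ge1$. The monomial $\mu_j'$ does not occur in $\pi$ after position $j$. Place it at position $j$ of $\pi$, by an exchange if it occurs earlier and by replacement otherwise. By (5.6), the new arrangement has size $\gg|\pi|$, a contradiction.

Hence there is exactly one dominant arrangement $\pi_k$. Its last entry is $y$. Indeed, for any other nonconstant monomial $\nu$, the quotient $\nu/y=(x/y)^ay^{a+b-1}$ is a nonempty product of factors $x/y$ and $y$, so the same exchange argument applies.

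Now expand $p_1\wedge B_k$ by (2.1) as a sum over $\mathcal A_k$. For fixed $s$, the terms of cost greater than $T_k$ sum to $O(t^{T_k+1})$. Applying (5.4) to the finitely many others gives

$$\|p_1\wedge B_k\|\asymp c_1\cdots c_{k+1}\,|\pi_k|. \tag{5.7}$$

*Step 4: the next iterate.* Let $g:=v(z_k)-p_1-y_kp_y$. The terms in the expansion of $g\wedge B_k$ have scalar factors $\nu(z_k)\prod_j\mu_j(z_j)$, where $\nu\notin\{1,y\}$ and $\nu,\mu_0,\ldots,\mu_k$ are distinct. Each such factor is $\ll|\pi_k|$:

- If no $\mu_j$ equals $1$, this follows from $|\nu(z_k)|\ll1$.
- If $\mu_i=1$ with $i<k$, then $|\nu(z_k)|\ll|\nu(z_i)|$, and replacing $\mu_i$ by $\nu$ gives a member of $\mathcal A_k$.
- If $\mu_k=1$, the modulus of the factor is the size of a member of $\mathcal A_k$ that does not end in $y$.

Summing as in Step 3, we get $\|g\wedge B_k\|\ll\|p_1\wedge B_k\|$, that is, $\|\Pi_kg\|\ll D_k$. Since $\Pi_kv(z_k)=0$, we have $y_k\Pi_kp_y=-\Pi_kp_1-\Pi_kg$. Therefore $|R_k|\asymp D_k^2/|y_k|\gg D_k^2$, and Lemma 2.1 yields

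$$|y_{k+1}|\asymp D_k^2/|y_k|,\qquad |x_{k+1}|\asymp D_k^2\asymp|y_ky_{k+1}|.$$

By (5.2) and (5.3),

$$\|p_1\wedge B_k\|^2\asymp\prod_{j=0}^kD_j^2\asymp\prod_{j=0}^k|y_jy_{j+1}|.$$

Combining this with (5.7), we obtain

$$|y_{k+1}|\asymp|y_0|\left(\frac{c_1\cdots c_{k+1}\,|\pi_k|}{|y_0\cdots y_k|}\right)^2 .$$

By (3.2), the exponent of $t$ on the right is $Y_{k+1}$. The exponent $Z_{k+1}$ of $s$ is $2\theta_{k+1}$ plus a number determined by $\theta_1,\ldots,\theta_k$. We can thus choose $\theta_{k+1}$, positive and no smaller than its predecessors, so that $Z_{k+1}$ exceeds $Z_k$ and lies outside the rational span of $Z_0,\ldots,Z_k$. This completes the induction.

Finally, fix a sufficiently small $s$. Then (5.5) gives $e_k\asymp t^{X_k}=t^{2d_k}$ as $t\to0$, for all $k\le n-1$. □

### 5.2 *Generic matrices*

*Proof of Theorem 5.1.* Call $(A,z_*,v_*)$ a *regular triple* if $z_*$ is a regular rightmost point for $A$, with unit right singular vector $v_*$. Polynomial and rational functions are understood as functions of real and imaginary parts. The recursion of perturbation theory expresses $\beta$, $h$ and each $p_\mu$ as rational functions of the triple. Their denominators are powers of $\det(H(z_*)+v_*v_*^*)$, which is nonzero at regular triples.

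*Step 1: the leading coefficients are rational.* Suppose that, for all $j\le k$,

$$x_j=-(\xi_j+o(1))\,t^{X_j},\qquad y_j=(\upsilon_j+o(1))\,t^{Y_j},\qquad \xi_j>0 .$$

This is true for $k=0$, with $\xi_0=\xi$ and $\upsilon_0=1$. Expanding by (2.1), and using the definition of $T_k$ and Lemma 3.1(3), we get

$$B_k=t^{T_{k-1}}(B+o(1)),\qquad p_1\wedge B_k=t^{T_k}(B'+o(1)),\qquad p_y\wedge B_k=t^{T_k-Y_k}(B''+o(1)).$$

Here $B,B',B''$ are fixed polynomials in the $\xi_j$, the $\upsilon_j$ and finitely many $p_\mu$. By (5.3) and Lemma 3.1(1), $B\ne0$. It follows from (5.2) that

$$t^{-X_{k+1}}D_k^2\to\frac{\|B'\|^2}{\|B\|^2},\qquad t^{-Y_{k+1}}R_k\to\frac{\Re\langle B',B''\rangle}{\|B\|^2},\qquad t^{Y_k-Y_{k+1}}G_k^2\to\frac{\|B''\|^2}{\|B\|^2}.$$

We have $Y_k\le Y_{k+1}<X_{k+1}\le2Y_{k+1}$. Formula (2.2) therefore shows that the limits $\xi_{k+1}\ge0$ and $\upsilon_{k+1}$ exist. They are given by fixed rational expressions in the preceding quantities, and the denominators of these expressions are nonzero.

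Clear denominators successively, and let $\Theta(A,z_*,v_*,\xi)$ be the product of the numerators of $\xi_1,\ldots,\xi_{n-1}$. For a regular triple and $\xi>h/\beta$, the asymptotics in the theorem hold if and only if $\Theta\ne0$. Let $\widehat\Theta(A,z_*,v_*)$ be the sum of the squared moduli of the coefficients of $\Theta$ as a polynomial in $\xi$. By Proposition 5.2, $\widehat\Theta$ is nonzero at some regular triple. It remains to show that, for almost every $A$ and each regular $z_*$, it is nonzero for some choice of $v_*$.

*Step 2: analytic continuation.* At a regular triple, write $(A-z_*I)v_*=\epsilon u$, so that $(A-z_*I)^*u=\epsilon v_*$. Since $\lambda_y(z_*)=2\epsilon\,\Im(u^*v_*)$, the number $u^*v_*$ is real. Hence $u=\cos\phi\,v_*+\sin\phi\,\tilde v$ for some real $\phi$ and some $\tilde v$ with $\|\tilde v\|_2=1$ and $v_*^*\tilde v=0$. Take a unitary matrix $Q$ with first columns $v_*$ and $\tilde v$. Then

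$$A=z_*I+QJ_\phi\operatorname{diag}(\epsilon,A')Q^*, \tag{5.8}$$

where $J_\phi$ is the rotation by $\phi$ in the first two coordinates. Thus every regular triple comes from a point $(z_*,Q,\phi,A')$ of the connected real analytic manifold

$$\mathcal P:=\mathbb C\times\mathrm U(n)\times\mathbb R\times\mathbb C^{(n-1)\times(n-1)}.$$

Conversely, (5.8) always produces a singular triplet $(\epsilon,u,v_*)$ with $u^*v_*$ real. The remaining requirements for regularity are open conditions. So the points of $\mathcal P$ that give regular triples form an open set.

The function $\widehat\Theta$ is analytic on $\mathcal P$ and is not identically zero. It therefore does not vanish identically on any nonempty open subset of $\mathcal P$, nor on any nonempty relatively open set of regular triples.

Since $2\beta h\ne0$, the implicit function theorem parametrizes the regular triples locally and analytically by $A$ and the phase of $v_*$. In each connected chart, $\widehat\Theta$ is a nonzero analytic function. The matrices $A$ for which it vanishes at all phases in the chart thus form a null set. Countably many charts cover all regular triples, and the theorem follows. □

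**Corollary 5.3 (Failure of quadratic convergence)** *For the matrices and starting points of Theorem 5.1, the following hold as $t\to0^+$.*

**(1)** *If $d_{k+1}<2d_k$ and $n\ge k+2$, then $e_{k+1}/e_k^2\to\infty$. The inequality $d_{k+1}<2d_k$ holds for $k=3$ and for infinitely many other $k$.*

**(2)** *Let $\tau'>\tau$ and $c>0$. If $k$ is sufficiently large in terms of $\tau'$ and $c$, and $n>k$, then $e_k/e_0^{\,c(\tau')^k}\to\infty$.*

*Proof.* Theorem 5.1 gives $e_k\asymp e_0^{d_k}$. We have $d_4=7<8=2d_3$. By Theorem 3.2, $d_k\le\frac32\tau^k$ with $\tau<2$. Hence $d_{k+1}\ge2d_k$ cannot hold for all large $k$, and $d_k<c(\tau')^k$ for all large $k$. □

The successive exponents $1,2,4,7,15,30$ are close to doubling, and only a few such steps fit into double precision. The corollary is thus compatible with the published experiments.

## 6. Restarts

Meerbergen *et al.* (2017, Section 5) limit the dimension by occasionally discarding the subspace and keeping only the singular vector at the latest iterate. Theorem 4.1 accepts any nearby starting point in the pseudospectrum, so it can be applied to each cycle.

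**Corollary 6.1** *Let $z_*$ be a regular rightmost point, and let $C$ be the constant of Theorem 4.1. Restart Framework 1 from its latest iterate after every $\kappa\ge2$ steps. If $C^2e_0<1$, the error after $l$ cycles satisfies*

$$e_{l\kappa}\le(C^2e_0)^{d_\kappa^{\,l}}.$$

*The R-order per singular vector is therefore at least $d_\kappa^{1/\kappa}\ge12^{-1/\kappa}\tau$.*

*Proof.* Let a cycle take the error $e$ to $e'$, where $C^2e<1$. Since $d_\kappa\ge2$ and $C\ge1$, Theorem 4.1 gives $C^2e'\le C^2(Ce)^{d_\kappa}\le(C^2e)^{d_\kappa}$. Induction on $l$ proves the first claim. Each cycle uses $\kappa$ singular vectors and the errors do not increase, so the second claim follows from Theorem 3.2. □

Two-dimensional subspaces already guarantee the order $\sqrt2$. The guaranteed orders for $\kappa=3$, $5$ and $8$ exceed $1.58$, $1.71$ and $1.80$, and they tend to $\tau$ as $\kappa\to\infty$. By Theorem 5.1, the exponent $d_\kappa$ is optimal for a single cycle from an arbitrary starting point when $n>\kappa$. Later cycles start at special points, so we do not claim that $d_\kappa^{1/\kappa}$ is the exact order of an infinite restarted run.

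## 7. Conclusion

At regular rightmost points, the local behaviour of the subspace method for the pseudospectral abscissa is described by one universal sequence of exponents. These exponents bound the errors for all nonlinear eigenvalue problems, with a constant that depends only on local data. For almost every complex matrix they are attained along generic parabolas of starting points, at every step before termination. Their growth rate is $\tau=1.982\ldots$, so the observed quadratic convergence does not hold in general, although it misses by less than one per cent in the order.

The analysis does not cover rightmost points with a multiple smallest singular value or with vanishing curvature. The exact order under restarts that retain several recent vectors also remains to be determined.

## References

Akian, M., Bapat, R. & Gaubert, S. (2016) Non-archimedean valuations of eigenvalues of matrix polynomials. *Linear Algebra Appl.*, **498**, 592–627.

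Burke, J. V., Lewis, A. S. & Overton, M. L. (2003) Robust stability and a criss-cross algorithm for pseudospectra. *IMA J. Numer. Anal.*, **23**, 359–375.

DeVore, R., Petrova, G. & Wojtaszczyk, P. (2013) Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, **37**, 455–466.

Guglielmi, N. & Overton, M. L. (2011) Fast algorithms for the approximation of the pseudospectral abscissa and pseudospectral radius of a matrix. *SIAM J. Matrix Anal. Appl.*, **32**, 1166–1192.

Kangal, F., Meerbergen, K., Mengi, E. & Michiels, W. (2018) A subspace method for large-scale eigenvalue optimization. *SIAM J. Matrix Anal. Appl.*, **39**, 48–82.

Kangal, F. & Mengi, E. (2018) Nonsmooth rate-of-convergence analyses of algorithms for eigenvalue optimization. arXiv:1805.04393.

Kato, T. (1976) *Perturbation Theory for Linear Operators*, 2nd edn. Berlin: Springer.

Kressner, D., Lu, D. & Vandereycken, B. (2018) Subspace acceleration for the Crawford number and related eigenvalue optimization problems. *SIAM J. Matrix Anal. Appl.*, **39**, 961–982.

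Kressner, D. & Vandereycken, B. (2014) Subspace methods for computing the pseudospectral abscissa and the stability radius. *SIAM J. Matrix Anal. Appl.*, **35**, 292–313.

Meerbergen, K., Michiels, W., Van Beeumen, R. & Mengi, E. (2017) Computation of pseudospectral abscissa for large-scale nonlinear eigenvalue problems. *IMA J. Numer. Anal.*, **37**, 1831–1863.

Mehrmann, V. & Mengi, E. (2024) Minimization of the pseudospectral abscissa of a quadratic matrix polynomial. arXiv:2409.04297.

Michiels, W., Green, K., Wagenknecht, T. & Niculescu, S. I. (2006) Pseudospectra and stability radii for analytic matrix functions with application to time-delay systems. *Linear Algebra Appl.*, **418**, 315–335.

Michiels, W. & Guglielmi, N. (2012) An iterative method for computing the pseudospectral abscissa for a class of nonlinear eigenvalue problems. *SIAM J. Sci. Comput.*, **34**, A2366–A2393.
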